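\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prp}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Op}{O_{\PP}}
\newcommand{\op}{o_{\PP}}
\newcommand{\Z}{\mathcal{Z}}

\begin{document}
\title{\Large\bf Wilks' theorem for a two-phase nonlinear model with an unknown change-point, with and without missing responses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
Salloum (2014) proved a Wilks theorem for the difference $\gamma$ between the parameters of a two-phase nonlinear regression. In that theorem the change-point $k$ is known and $k/n$ has a limit in $(0,1)$. We remove both conditions. We construct a randomized empirical likelihood ratio which does not use $k$ and whose null distribution tends to $\chi^2_d$ uniformly in the size and the location of the change, provided only that $m=\min(k,n-k)\to\infty$. The limit is exact even for changes too small to be detected. If $m|\gamma|^2\to\infty$, the ratio is locally equivalent to the one computed with the true $k$, and no statistic has this property under a weaker condition. The results extend to responses missing at random and to phases with different error variances. The construction rests on a rotation symmetry of the null hypothesis.

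\medskip
\noindent{\it Key-words:} Confidence region; Empirical likelihood; Unknown change-point; Weak identification; Nonlinear regression; Missing response.\\
{\it AMS Subject Classification:} 62F25; 62G20; 62J02.

\section{Introduction}
Suppose that $n$ independent observations follow the model
\begin{equation}\label{model}
Y_i=\begin{cases} f(X_i,\beta)+\varepsilon_i, & i=1,\dots,k,\\ f(X_i,\beta_1)+\varepsilon_i, & i=k+1,\dots,n,\end{cases}
\end{equation}
where the function $f$ is known and $\beta,\beta_1\in\R^d$ are not. The parameter of interest is $\gamma=\beta-\beta_1$. Our aim is a confidence region for $\gamma$ with asymptotically exact coverage when $k$ is unknown, first for complete data and then when some responses are missing. The difficulty of the problem is governed by
\[
m=\min(k,n-k)\qquad\text{and}\qquad \Delta^2=m|\gamma|^2 .
\]

For known $k$, the empirical likelihood of Owen (1990) was applied to the linear version of (\ref{model}) by Zi et al.\ (2012), and with missing responses by Yu et al.\ (2014). Salloum (2014) treated nonlinear $f$ in both settings and obtained a $\chi^2_d$ limit when $\lim k/n\in(0,1)$. Ciuperca and Salloum (2015) let the dimension grow, again with $k$ known. Ciuperca and Salloum (2013) allow $k$ to be unknown, but they test for the presence of a change and do not give a region for its size.

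When $k$ is unknown, one usually substitutes its least squares estimator. This is justified if $k/n$ stays away from $0$ and $1$ and $\Delta$ diverges fast enough (Bai, 1997; Boldea and Hall, 2013). Elliott and M\"uller (2014), whose work is the closest to ours on this point, showed that substitution can badly distort the level when $\Delta$ is bounded. For a scalar pre- or post-break coefficient, they computed numerically a test which controls size and nearly maximizes a weighted power; the general method is in Elliott et al.\ (2015). Such a test is designed for a given level and a trimmed range of $k/n$, and its null rejection probability is only bounded above by that level. Selective methods (Andrews et al., 2021; Jewell et al., 2022) are exact, but their target is a contrast at the estimated change-point, which need not equal $\gamma$. Simultaneous bounds for multiscale or moving sums (Frick et al., 2014; Wu, 2026) lead to conservative statements.

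We construct an empirical likelihood ratio $T_n(\gamma_0)$ which uses neither $k$ nor a lower bound on $m$. It has the following properties.
\begin{enumerate}
\item At the true value it tends to $\chi^2_d$ uniformly in $(k,\beta,\beta_1)$, as soon as $m\to\infty$. There is no condition on $\Delta$.
\item If $\Delta\to\infty$, it is equivalent to the known-$k$ ratio on $m^{-1/2}$-neighbourhoods of $\gamma$. This condition cannot be weakened. If $\Delta^2$ grows slightly faster than $\log\log n$, the entire confidence regions agree asymptotically.
\item After one additional step, both properties hold with missing responses and with different design, error and response distributions in the two phases.
\end{enumerate}
Only two moments of the errors are needed. We know of no earlier procedure with the first two properties, even for a shift in a Gaussian mean.

The idea is easiest to see for a shift in a mean. Under the null hypothesis $\gamma$ is known, and adding $\gamma i/n$ to the $i$th observation turns the step into a sawtooth. Changing $k$ then only rotates the signal on the circle $\mathbb Z/n\mathbb Z$. If a change-point is drawn from the posterior for the uniform prior, the residuals read cyclically from that point have exactly the law of pure noise, for every $k$. We compare two arcs of these residuals by empirical likelihood. Evaluating a pivot at a posterior draw is an idea of Johnson (2007), and the frequentist exactness of Haar posteriors is classical (Hora and Buehler, 1966). What is new here is their use for the size of a change, together with a sample split that makes the resulting test efficient.

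Section 2 contains the assumptions. Section 3 treats complete data and Section 4 missing responses. All proofs are in Section 5. The results are asymptotic, and we report no simulations.

\section{Hypothesis, notations, assumptions}
We test $H_0:\gamma=\gamma_0$ against $\gamma\ne\gamma_0$ and invert the tests. We write $|\cdot|$ for Euclidean norm or cardinality, $a\wedge b=\min(a,b)$, and $c,C$ for positive constants that may change from line to line. Probabilities are outer probabilities where necessary.

The regressors lie in $\Upsilon\subset\R^p$. The parameter set $\Gamma\subset\R^d$ is compact and convex, and $\beta,\beta_1$ belong to a compact subset $\Gamma_0$ of its interior. The values $k,\beta,\beta_1$ may depend on $n$. Let $\delta_i=1$ if $Y_i$ is observed and $\delta_i=0$ otherwise. With $\dot f=\partial f/\partial b$, put
\[
g_i(b)=\delta_i\dot f(X_i,b)\{Y_i-f(X_i,b)\}.
\]
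For a law $P$ of $(X,\delta,\varepsilon)$, define
\begin{gather*}
K_P(b,b')=\E_P\Big[\delta\dot f(X,b)\int_0^1\dot f(X,b'+x(b-b'))^\top dx\Big],\qquad V_P(b)=K_P(b,b),\\
G_P(b,b')=\E_P\big[\delta\dot f(X,b)\{f(X,b')-f(X,b)\}\big]=-K_P(b,b')(b-b').
\end{gather*}

\noindent{\bf (A1)} The triples $(X_i,\delta_i,\varepsilon_i)$ are independent, with law $P_1$ for $i\le k$ and $P_2$ for $i>k$. These two laws are fixed. Under $P_a$, $\E[\varepsilon\mid X,\delta]=0$ and $\E[\varepsilon^2\mid X,\delta]=\sigma_a^2\in(0,\infty)$.

\smallskip
\noindent{\bf (A2)} The function $f(x,\cdot)$ is three times differentiable, and its derivatives of orders one to three are bounded on $\Upsilon\times\Gamma$.

\smallskip
\noindent{\bf (A3)} For every $P=xP_1+(1-x)P_2$ with $0\le x\le1$ and every $b'\in\Gamma_0$, the matrix $V_P(b')$ is nonsingular and $b'$ is the only zero of $G_P(\cdot,b')$ in $\Gamma$.

\smallskip
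The moment conditions in (A1) hold if the errors are centred, have finite positive variance and are independent of the design, and the responses are missing at random. The uniqueness in (A3) is not assumed by Salloum (2014), who works with a local solution of the score equations. We need it because we minimize over all of $\Gamma$.

By (A2), $K_P$ is Lipschitz. Use its continuity for $b$ near $b'$, compactness elsewhere, and then the Cauchy--Schwarz inequality. This gives, uniformly in the mixture $P$, in $b\in\Gamma$ and in $b'\in\Gamma_0$,
\begin{equation}\label{ident}
|G_P(b,b')|\ge c|b-b'|,\qquad c|b-b'|^2\le \E_P\,\delta\{f(X,b)-f(X,b')\}^2\le C|b-b'|^2 .
\end{equation}

The empirical log-likelihood ratio of a finite family of vectors is
\[
L\big((z_i)_{i\in A}\big)=-2\sup\Big\{\sum_{i\in A}\log(|A|p_i):\ p_i>0,\ \sum_{i\in A} p_i=1,\ \sum_{i\in A} p_iz_i=0\Big\},
\]
with $L=\infty$ if the constraints cannot be met.

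\section{Model with complete data}
In this section $\delta_i\equiv1$ and $P_1=P_2$. We keep $\delta_i$ in the formulas so that they also serve in Section 4.

\subsection{Test statistic}
Take the whole sample or a subsample, relabelled $1,\dots,N$ in the original order. Call $b$ \emph{admissible} if $b$ and $b-\gamma_0$ lie in $\Gamma$. If no $b$ is admissible, all the statistics below are set to $\infty$. For $0\le t\le N$, put
\begin{equation}\label{path}
\theta_i=b-\gamma_0\one\{i>t\},\qquad S_t(\gamma_0)=\min_{b\text{ admissible}}\ \sum_{i=1}^N\delta_i\{Y_i-f(X_i,\theta_i)\}^2 .
\end{equation}
For $1\le l<N$, let $A_1$ be the arc $\{t-l+1,\dots,t\}$, read modulo $N$, and let $A_2$ be its complement. Define
\begin{equation}\label{Z}
\Z(\gamma_0;t,l)=\inf_{b\text{ admissible}}\Big\{L\big((g_i(\theta_i))_{i\in A_1}\big)+L\big((g_i(\theta_i))_{i\in A_2}\big)\Big\}.
\end{equation}
On the whole sample, $\Z_{nk}(\gamma_0)=\Z(\gamma_0;k,k)$ is the two-sample profile empirical likelihood ratio for a known change-point. It is our benchmark. Salloum (2014) studies a variant of it, with one Lagrange multiplier and with $\dot f$ evaluated at $b$ in both phases.

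The new statistic is (\ref{Z}) with $t$ and $l$ chosen from disjoint parts of the data. Let $n\ge12$.

\medskip
\noindent{\bf Step 1: the split.} Let $\nu=\nu(\gamma_0)$ be the minimum of $n$ and the smallest $2^j\ge|\gamma_0|^{-2}$ with $j\in\{0,1,\dots\}$. Set $\nu(0)=n$. The \emph{pilot sample} consists of the indices $i$ such that
\[
\min(i,n+1-i)\in\{2j+\lfloor j^2/\nu\rfloor:\ j\ge1\}.
\]
The other observations form the \emph{main sample}, of size $N\ge(n-1)/2$. The definition gives two facts, in which one may count from either end of the sample.
\begin{itemize}
\item[(P1)] The first $x$ observations contain $O(\sqrt{\nu x})$ pilot indices, and at least $c\sqrt{\nu x}$ if $9\nu\le x\le n/2$.
\item[(P2)] The gap after the $r$th pilot index is $O(1+r/\nu)$.
\end{itemize}

\noindent{\bf Step 2: the length of the arc.} Let $\tilde t$ be the smallest minimizer of $S_t(\gamma_0)$ in the pilot sample. Let $\tilde k$ be the original index of the $\tilde t$th pilot observation, with $\tilde k=0$ if $\tilde t=0$. Count the main observations with original index at most $\tilde k$, and let $\hat l$ be the integer in $[\nu/8,N-\nu/8]$ nearest to this count.

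\medskip
\noindent{\bf Step 3: the end of the arc.} In the main sample put $\hat\sigma^2=\min_tS_t(\gamma_0)/\sum_i\delta_i$, or $\hat\sigma^2=1$ if this is zero or undefined. Define probabilities
\begin{equation}\label{post}
\pi(t)\propto\exp\{-S_t(\gamma_0)/(2\hat\sigma^2)\},\qquad t=1,\dots,N.
\end{equation}
Let $t^*$ be the $U$-quantile of $\pi$, where $U$ is uniform on $(0,1)$ and independent of the data. The same $U$ is used for all $\gamma_0$.

\medskip
\noindent{\bf Step 4: the ratio.} Fix any sequence $\kappa_n$ with $\kappa_n/\log\log n\to\infty$. Say that $\gamma_0$ is \emph{retained} if, in the whole sample,
\[
\min_tS_t(\gamma_0)\le\inf_{t,\gamma'}S_t(\gamma')+\kappa_n .
\]
For retained $\gamma_0$, set $T_n(\gamma_0)=\Z(\gamma_0;t^*,\hat l)$, computed on the main sample. Otherwise set $T_n(\gamma_0)=\infty$.

\subsection{Asymptotic behaviour of the statistic $T_n$}
\begin{thm}\label{wilks}
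Assume (A1)--(A3), with $\delta_i\equiv1$ and $P_1=P_2$. For every sequence $m_n\to\infty$,
\[
\sup_{\beta,\beta_1\in\Gamma_0}\ \max_{m_n\le k\le n-m_n}\ \sup_{x\in\R}\ \big|\PP\{T_n(\beta-\beta_1)\le x\}-\PP\{\chi^2_d\le x\}\big|\longrightarrow0 .
\]
\end{thm}

The statistic does not depend on $m_n$. If $c_{1-\alpha;d}$ is the $(1-\alpha)$-quantile of $\chi^2_d$, then
\[
CR_\alpha=\{\gamma_0\in\R^d:\ T_n(\gamma_0)\le c_{1-\alpha;d}\}
\]
covers $\gamma$ with probability tending to $1-\alpha$, uniformly over the same set. We next compare it with the region $CR^k_\alpha$ defined in the same way from $\Z_{nk}$.

\begin{thm}\label{oracle}
Under the assumptions of Theorem \ref{wilks}, consider any sequence $(k,\beta,\beta_1)$ and any $M>0$.
\begin{itemize}
\item[(i)] If $\Delta\to\infty$, then
\[
\sup_{|\gamma_0-\gamma|\le M/\sqrt m}|T_n(\gamma_0)-\Z_{nk}(\gamma_0)|=\op(1).
\]
\item[(ii)] If $\Delta^2/\kappa_n\to\infty$, then
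\[
\sup_{\gamma_0\in\R^d}|T_n(\gamma_0)\wedge M-\Z_{nk}(\gamma_0)\wedge M|=\op(1).
\]
In particular, $\PP\{CR^k_{\alpha'}\subset CR_\alpha\subset CR^k_{\alpha''}\}\to1$ whenever $0<\alpha''<\alpha<\alpha'<1$.
\end{itemize}
\end{thm}

Thus, when $\Delta\to\infty$, no local power is lost through the ignorance of $k$, the split or the randomization. The condition in (i) is necessary.

\begin{prp}\label{nec}
Assume in addition that the errors are Gaussian and independent of the design. Let $k\le n/2$, $k\to\infty$ and $k|\gamma|^2=O(1)$, and put $k_1=\lfloor k/2\rfloor$. No sequence of statistics, randomized or not, equals both $\Z_{nk}(\gamma)+\op(1)$ when the change is at $k$ and $\Z_{nk_1}(\gamma)+\op(1)$ when it is at $k_1$.
\end{prp}

\begin{rmk}
In (ii), $\kappa_n$ may exceed $\log\log n$ by a factor that diverges arbitrarily slowly. For comparison, $\log\log n$ is the order of $\Delta^2$ needed merely to detect a change of unrestricted location in a Gaussian mean (Verzelen et al., 2023). We do not claim that $T_n$ has optimal power when $\Delta$ stays bounded.
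\end{rmk}

\section{Model with missing response data}
We now assume only (A1)--(A3). The response probabilities $P_a(\delta=1\mid X)$ are unknown and may differ between the phases, as may the designs and the error laws. Complete data with $\sigma_1\ne\sigma_2$ are a special case. Of the three ratios in Salloum (2014), we extend the complete-case one, which needs no estimate of the response probabilities.

\subsection{Test statistic}
A difference between $P_1$ and $P_2$ breaks the rotation symmetry, but it also reveals $k$. We exploit this with a moving sum of empirical characteristic functions, a tool used for change-points by Hu\v{s}kov\'a and Meintanis (2006).

In the main sample, let $O_i=(X_i,\delta_i,\delta_iY_i)$. Let $\Phi_i$ be the function $z\mapsto\exp(\mathrm{i}z^\top O_i)$, regarded as an element of $L^2$ of the standard Gaussian measure on $\R^{p+2}$, with norm $\|\cdot\|$. Put $s=\lceil\sqrt\nu\,\rceil$ and
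\[
D_t=\frac1s\Big\|\sum_{j=1}^s(\Phi_{t+j}-\Phi_{t+1-j})\Big\|,\qquad s\le t\le N-s .
\]
Let $U'$ be a second uniform variable, independent of $U$ and the data. Maximize $D_t$ over those $t\in[s,N-s]$ whose distance from $t^*$ modulo $N$ is at most $\nu^2$. If the maximum exceeds $U'\nu^{-1/8}$, let $t^{**}$ be the smallest maximizer. Otherwise let $t^{**}=t^*$. Define $T_{n,C}$ by Step 4, with $t^{**}$ in place of $t^*$.

\subsection{Asymptotic behaviour of the statistic $T_{n,C}$}
\begin{thm}\label{miss}
Under (A1)--(A3), all the conclusions of Theorems \ref{wilks} and \ref{oracle} hold with $T_{n,C}$ in place of $T_n$.
\end{thm}

The benchmark $\Z_{nk}$ is now the complete-case ratio with known $k$. The user need not know whether $P_1=P_2$. Uniformity is in $(k,\beta,\beta_1)$, for each fixed pair $(P_1,P_2)$.

\section{Appendix}
We work along an arbitrary sequence $(k,\beta,\beta_1)$ with $m\to\infty$. It suffices to prove each limit along a further subsequence of any subsequence. We therefore assume that $\beta\to b_1$ and $\beta_1\to b_2$, and we write $V_a=V_{P_a}(b_a)$. For an observation $i$ of phase $a$, let $\theta^0_i$ be its true parameter, and put
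\[
V_{(i)}=V_a,\qquad\sigma_{(i)}=\sigma_a,\qquad\xi_i=\delta_i\varepsilon_i\dot f(X_i,b_a).
\]
Within phase $a$ the $\xi_i$ are i.i.d., with a fixed centred law of covariance $\sigma_a^2V_a$.

In a nonrandom subsample of size $N$, let $k'$ be the number of observations from the first phase, and let $m'=\min(k',N-k')\le m$. For $0\le t\le N$, let $F$ be the smaller of two sets: the interval $(t\wedge k',\max(t,k')]$ and its complement in $\{1,\dots,N\}$. Then $u=u(t)=|F|$ is the distance from $t$ to $k'$ modulo $N$.

An interval is \emph{anchored} if it lies in one phase and contains the first or the last observation of that phase. The points $t$ and $k'$ cut the subsample into at most three intervals. All of them are anchored, and $F$ is a union of at most two of them.

\subsection{Lemmas}
The first lemma is the exact symmetry. The others hold under (A1)--(A3), without assuming $P_1=P_2$.

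\begin{lem}\label{rot}
Let $y_i=b-\gamma\one\{i>k\}+\zeta_i$ for $i=1,\dots,N$, with $\zeta_i$ i.i.d.\ $\mathcal N(0,I_d)$. Let $r^t$ be the sequence $(y_i+\gamma\one\{i>t\})_{i\le N}$ minus its average. Given $y$, draw $t^*\in\{1,\dots,N\}$ with probabilities proportional to $\exp(-|r^t|^2/2)$. Then, with indices modulo $N$, $(r^{t^*}_{t^*+j})_{j\le N}$ has the law of $(\zeta_j-\bar\zeta)_{j\le N}$. In particular, for all $b,\gamma,k$ and $1\le l<N$,
\[
\frac N{l(N-l)}\Big|\sum_{i=t^*-l+1}^{t^*}r^{t^*}_i\Big|^2\sim\chi^2_d .
\]
\end{lem}
\begin{proof}
Let $\omega$ be $N$-periodic, with $\omega(j)=j/N$ for $1\le j\le N$. Then $\one\{i>t\}=1+(i-t)/N-\omega(i-t)$. Hence $r^t=x-\mu_t$, where $x$ and $\mu_t$ are the centred versions of $(y_i+\gamma i/N)_i$ and $(\gamma\omega(i-t))_i$.

Let $\varphi$ be the standard Gaussian density on the space of centred sequences, so that $x$ has density $\varphi(x-\mu_k)$. The rotation $(\rho_tx)_j=x_{t+j}$ is an isometry of this space, and $\rho_t\mu_j=\mu_{j-t}$. For bounded measurable $\phi$, substituting $x'=\rho_tx$ in the $t$th term gives
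\begin{align*}
\E\,\phi(\rho_{t^*}r^{t^*})&=\sum_t\int\phi(\rho_tx-\mu_0)\frac{\varphi(x-\mu_t)\varphi(x-\mu_k)}{\sum_j\varphi(x-\mu_j)}\,dx\\
&=\int\phi(x'-\mu_0)\,\varphi(x'-\mu_0)\,\frac{\sum_t\varphi(x'-\mu_{k-t})}{\sum_j\varphi(x'-\mu_j)}\,dx' .
\end{align*}
The last fraction equals one.
\end{proof}

\begin{lem}\label{el}
Consider a sequence of families $(z_i)_{i\in A}$ with $\max|z_i|=o(|A|^{1/2})$ and $\sum|z_i|^2=O(|A|)$. Put $y=|A|^{-1/2}\sum z_i$ and $\hat\Omega=|A|^{-1}\sum z_iz_i^\top$. If $|y|\to\infty$, then $L\to\infty$. If $y$ and $\hat\Omega^{-1}$ are bounded, then $L=y^\top\hat\Omega^{-1}y+o(1)$.
\end{lem}
\begin{proof}
By Lagrange duality, $L=\sup_\lambda2\sum\log(1+|A|^{-1/2}\lambda^\top z_i)$, where $\log x=-\infty$ for $x\le0$. This concave function of $\lambda$ equals $2\lambda^\top y-\lambda^\top\hat\Omega\lambda+o(1)$, uniformly on bounded sets. For the first claim, take $\lambda=y/|y|$. For the second, concavity confines the maximum to a bounded set.
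\end{proof}

We have $\sup_b|g_i(b)|\le C(1+|\varepsilon_i|)$. So the two initial conditions of Lemma \ref{el} hold in probability for $z_i=g_i(\theta_i)$, uniformly in the $\theta_i$, whenever $|A|\to\infty$ and $A$ lies in a nonrandom set of size $O(|A|)$.

Next put $\psi_i(b,b')=\delta_i\dot f(X_i,b)\{\varepsilon_i+f(X_i,b')-f(X_i,b)\}$, so that $g_i(b)=\psi_i(b,\theta^0_i)$. For a set $J$ of indices, let $W_J$ be the supremum norm on $\Gamma^2$ of $\sum_{i\in J}(\psi_i-\E\psi_i)$, plus the supremum norm of its Jacobian.

\begin{lem}\label{max}
For i.i.d.\ triples with law $P_a$, write $W_j=W_{\{1,\dots,j\}}$. Then:
\begin{itemize}
\item[(a)] $\E\max_{j\le w}W_j^2\le Cw$;
\item[(b)] for each $\epsilon>0$, $\PP\{\sup_j(xW_j-\epsilon jx^2)>M\}\le C_\epsilon/M$ for all $x\ge0$ and $M>0$;
\item[(c)] $\max_{j\le n}W_j^2/j=\Op(\log\log n)$.
\end{itemize}
\end{lem}
\begin{proof}
By (A2), $\psi_i$ and its Jacobian are bounded and Lipschitz on $\Gamma^2$, with constant $C(1+|\varepsilon_i|)$. These classes have a square integrable envelope and a finite uniform entropy integral. They are therefore Donsker, and $\E W_j^2\le Cj$ (van der Vaart and Wellner, 1996, Theorems 2.5.2 and 2.14.1). Doob's inequality for the submartingale $W_j$ gives (a).

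For (b), let $x>0$ and $j_r=2^rM/x^2$. The event implies that $\max_{j\le j_0}W_j>M/x$, or that $\max_{j\le j_r}W_j>\epsilon j_{r-1}x$ for some $r\ge1$. By (a), these events have probabilities at most $C/M$ and $C/(\epsilon^22^rM)$.

For (c), a centred random element of a separable Banach space that has a square integrable norm and satisfies the central limit theorem also satisfies the law of the iterated logarithm (Ledoux and Talagrand, 1991, Chapter 10). Apply this in the space of continuous functions on $\Gamma^2$.
\end{proof}

Reading each phase forwards or backwards, we may apply Lemma \ref{max} to anchored intervals. Taking differences in (a) also gives $W_J=\Op(\sqrt w)$, uniformly over the subintervals $J$ of a nonrandom interval of length $w$.

Let $J$ lie in phase $a$, with true parameter $\theta^0$, and put $v=b-\theta^0$. Since $\xi_i=\psi_i(b_a,b_a)$, the definition of $W_J$ gives, uniformly in $b\in\Gamma$,
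\begin{align}
\sum_{i\in J}g_i(b)&=-|J|K_{P_a}(b,\theta^0)v+O(W_J),\label{g1}\\
\sum_{i\in J}g_i(b)&=\sum_{i\in J}\xi_i-|J|K_{P_a}(b,\theta^0)v+O\big((|b-b_a|+|\theta^0-b_a|)W_J\big).\label{g2}
\end{align}
Define
\begin{equation}\label{R0}
R_J(b)=\sum_{i\in J}\delta_i\big[\{Y_i-f(X_i,b)\}^2-\varepsilon_i^2\big]=-2\int_0^1v^\top\sum_{i\in J}g_i(\theta^0+xv)\,dx .
\end{equation}
By (\ref{ident}),
\begin{equation}\label{R}
c|J||v|^2-2|v|W_J\le R_J(b)\le C|J||v|^2+2|v|W_J .
\end{equation}
For a path $\theta$ as in (\ref{path}), put $R(\theta)=\sum_iR_{\{i\}}(\theta_i)$. Thus $S_t(\gamma_0)=\sum\delta_i\varepsilon_i^2+\min_bR(\theta)$.

In the next two lemmas $\gamma_0$ may be random, subject to
\begin{equation}\label{near}
|\gamma_0-\gamma|=\eta|\gamma|,\qquad 0\le\eta\le\eta_n,\qquad\eta_n\to0\text{ nonrandom}.
\end{equation}
We take $\eta=0$ if $\gamma_0=\gamma$. For large $n$, $\nu(\gamma_0)$ takes at most two values. Treating them separately, we may regard $\nu$ and the split as nonrandom. Note that $\nu|\gamma|^2\le C$, and that $\nu|\gamma|^2\ge1/2$ unless $\nu=n$.

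In a given subsample, let $\theta^1$ be the path (\ref{path}) with $t=k'$ that agrees with $\theta^0$ on the longer phase. It is admissible for large $n$. Every path (\ref{path}) can be written as
\[
\theta=\theta^1+h\pm\gamma_0\one_F,\qquad h\in\R^d,
\]
where the sign is determined by $t$. Put $H^2=\sum_i|\theta_i^1-\theta_i^0|^2=\eta^2m'|\gamma|^2$.

\begin{lem}\label{loc}
Assume (\ref{near}). In any nonrandom subsample, uniformly in $t$ and in admissible $b$,
\begin{equation}\label{low}
R(\theta)\ge c(N|h|^2+u|\gamma|^2)-CH^2-\Op(1).
\end{equation}
In the pilot sample, $u(\tilde t)=\Op(\nu+\eta^2m')$. In the main sample, $u(t^*)=\Op(\nu+\eta^2m')$, provided that $\gamma_0=\gamma$ or $m'/\nu\to\infty$.
\end{lem}
\begin{proof}
Since $u\le N/2$, we have $(N-u)|h|^2+u|h\pm\gamma_0|^2\ge(N|h|^2+u|\gamma_0|^2)/4$. Therefore
\[
\sum_i|\theta_i-\theta_i^0|^2\ge(N|h|^2+u|\gamma_0|^2)/8-H^2 .
\]
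Apply (\ref{R}) to the anchored intervals $J$ cut out by $t$ and $k'$. By Lemma \ref{max}(a), the sum of the terms $|v|W_J$ is at most
\[
|h|\,\Op(\sqrt N)+H\,\Op(1)+2|\gamma|\sum_{J\subset F}W_J .
\]
By Lemma \ref{max}(b), the last term is at most $\epsilon u|\gamma|^2+\Op(1)$ for any fixed $\epsilon>0$. This proves (\ref{low}).

If $|t-k'|\le\nu$, use the value of $b$ that defines $\theta^1$. The upper bound in (\ref{R}) gives
\begin{equation}\label{up}
\max_{|t-k'|\le\nu}\ \min_bR(\theta)\le CH^2+\Op(1).
\end{equation}
None of these $\Op$ terms depends on $\gamma_0$.

The remaining claims are trivial if $\nu=n$, so suppose that $\nu|\gamma|^2\ge1/2$. Comparing (\ref{low}) with (\ref{up}) proves the claim for $\tilde t$.

In the main sample, the same bounds give $\min_tS_t=\sum\delta_i\varepsilon_i^2+\op(N)$. Hence $\hat\sigma^2$ lies in a fixed compact subset of $(0,\infty)$ with probability tending to one. At least $c\nu$ values of $t$ occur in (\ref{up}), and each value of $u$ arises from at most two values of $t$. Summing a geometric series, we obtain
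\[
\pi\{t:u(t)>r\}\le\Op(1)\exp(CH^2-cr|\gamma|^2).
\]
For $r=M(\nu+\eta^2m')$ with $M$ large, the right side is at most $\Op(1)e^{-cM}$. This proves the claim when $\gamma_0=\gamma$.

If $m'/\nu\to\infty$, the set $\{t:u(t)\le r\}$ is an ordinary interval for large $n$. It contains the $U$-quantile as soon as the mass outside it is less than $U\wedge(1-U)$. This proves the claim even if $\gamma_0$ depends on $U$.
\end{proof}

Let $\bar\xi_a$ be the average of the $\xi_i$ over phase $a$ of the whole sample. Put $n_1=k$, $n_2=n-k$ and
\[
\hat\gamma=\gamma+V_1^{-1}\bar\xi_1-V_2^{-1}\bar\xi_2,\qquad
\Sigma_n=\sum_{a=1}^2\frac{\sigma_a^2V_a^{-1}}{n_a},\qquad
Q(\gamma_0)=(\hat\gamma-\gamma_0)^\top\Sigma_n^{-1}(\hat\gamma-\gamma_0).
\]
The eigenvalues of $\Sigma_n$ are of order $1/m$, and $Q(\gamma)$ tends to $\chi^2_d$ by the central limit theorem.

\begin{lem}\label{strong}
Fix $M>0$. For any random $\gamma_0$, we have $\Z_{nk}(\gamma_0)\wedge M=Q(\gamma_0)\wedge M+\op(1)$. If $\Delta\to\infty$ and (\ref{near}) holds, then also
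\[
\Z(\gamma_0;t^*,\hat l)\wedge M=Q(\gamma_0)\wedge M+\op(1).
\]
Here $t^*$ may be replaced by any random $t$ with $u(t)=\Op(\nu+\eta^2m)$.
\end{lem}
\begin{proof}
We begin with the second claim, for which $\nu=o(m)$. By (P1), the shorter phase of the pilot sample has size $m'\asymp\sqrt{\nu m}$. Lemma \ref{loc} shows that $\tilde t$ is within $\op(\sqrt{\nu m})$ pilot observations of the change. By (P2), the gaps there are $O(\sqrt{m/\nu})$. Hence $\tilde k-k=\op(m)$.

By (P1), the phases $I_1,I_2$ of the main sample have sizes $n_a(1+o(1))$. In that sample, therefore,
\[
\hat l-k'=\op(m),\qquad |t^*-k'|=\Op(\nu+\eta^2m)=\op(m).
\]

Put $h_1=b-\beta$, $h_2=b-\gamma_0-\beta_1$ and $e=|h_1|+|h_2|$. Then $h_1-h_2=\gamma_0-\gamma$, so $\eta|\gamma|\le e$. Apart from two anchored intervals of length $\op(m)$, the arc $A_a$ coincides with $I_a$ and $\theta_i-\theta^0_i=h_a$ on it.

The first exceptional interval has length $|t^*-\hat l|$ and lies at an end of the sample. On it, $|\theta_i-\theta^0_i|\le e$. The second is $F$. On it, $|\theta_i-\theta_i^0|\le e+|\gamma|$, and
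\[
u|\gamma|=\Op(\sqrt\nu+\eta_nme)=\op(\sqrt m+me).
\]
Both intervals have $W_J=\op(\sqrt m)$. By (\ref{g1}), uniformly in $b$,
\begin{equation}\label{arcs}
\sum_{i\in A_a}g_i(\theta_i)=\sum_{i\in I_a}g_i(\theta_i^0+h_a)+\op(\sqrt m+me),\qquad a=1,2 .
\end{equation}

Consider those $b$ at which the criterion in (\ref{Z}) is at most $M$. Lemma \ref{el}, with (\ref{arcs}), (\ref{g1}) and (\ref{ident}), gives $\sqrt{n_a}|h_a|\le\Op(1)+\op(\sqrt m\,e)$. Adding the two inequalities and using $m\le n_a$, we get
\begin{equation}\label{range}
\sqrt{n_1}|h_1|+\sqrt{n_2}|h_2|=\Op(1).
\end{equation}

On any range of the form (\ref{range}), relations (\ref{arcs}) and (\ref{g2}) give
\[
\sum_{i\in A_a}g_i(\theta_i)=n_a(\bar\xi_a-V_ah_a)+\op(\sqrt{n_a}).
\]
Here we also used that the $o(n_a)$ pilot observations contribute $\op(\sqrt{n_a})$ to $n_a\bar\xi_a$. Outside the exceptional intervals, $|g_i(\theta_i)-\xi_i|\le\op(1)(1+|\varepsilon_i|)$. Those intervals contribute $\op(m)$ to $\sum|g_i(\theta_i)|^2$. So the second moment matrix on $A_a$ tends to $\sigma_a^2V_a$. By Lemma \ref{el}, the criterion is uniformly equal to
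\[
\sum_{a=1}^2n_a(\bar\xi_a-V_ah_a)^\top(\sigma_a^2V_a)^{-1}(\bar\xi_a-V_ah_a)+\op(1).
\]

The minimum of this quadratic form subject to $h_1-h_2=\gamma_0-\gamma$ is $Q(\gamma_0)$. If $Q(\gamma_0)\le M$, its minimizer satisfies (\ref{range}), and so it is admissible with probability tending to one. We thus have both inequalities needed for the second claim.

For $\Z_{nk}$ there is no pilot sample and no remainder in (\ref{arcs}). The same argument then applies without any restriction on $\gamma_0$ or $\Delta$.
\end{proof}

\begin{lem}\label{weak}
Take a nonrandom subsample and a sequence $w\to\infty$ with $w=O(N)$ and $w|\gamma|^2=O(1)$. Fix $M$. For $h\in\R^d$, put
\[
v_i=h\pm\gamma\one_F(i),\qquad y_a(h)=\sum_{i\in A_a}(\xi_i-V_{(i)}v_i),\qquad\Omega_a=\sum_{i\in A_a}\sigma_{(i)}^2V_{(i)} .
\]
Then, uniformly over $u(t)\le Mw$ and $w/M\le l\wedge(N-l)\le Mw$,
\begin{align}
S_t(\gamma)-\sum_i\delta_i\varepsilon_i^2&=\min_h\sum_i(v_i^\top V_{(i)}v_i-2v_i^\top\xi_i)+\op(1),\label{wS}\\
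\Z(\gamma;t,l)&=\min_h\sum_{a=1}^2y_a(h)^\top\Omega_a^{-1}y_a(h)+\op(1).\label{wZ}
\end{align}
Both minima are $\Op(1)$ and are attained at $h=\Op(N^{-1/2})$.
\end{lem}
\begin{proof}
Here $\gamma_0=\gamma\to0$, $b_1=b_2$, $v_i=\theta_i-\theta_i^0$ and $u|\gamma|=O(\sqrt w)$. Every $h=o(1)$ gives an admissible path.

By (\ref{R}), $R(\theta)=\Op(1)$ at $h=0$. By (\ref{low}), the minimizer of $R$ has $h=\Op(N^{-1/2})$. For such $h$, both $\sum_i|v_i|^2$ and the sum of the terms $|v|W_J$ over the anchored pieces are $\Op(1)$. Inserting (\ref{g2}) in (\ref{R0}) shows that $R(\theta)$ differs by $\op(1)$ from the quadratic form in (\ref{wS}). The explicit minimizer of that form is also $\Op(N^{-1/2})$, and (\ref{wS}) follows.

For (\ref{wZ}), let $A$ be the longer arc, and let $P$ be the mixture of $P_1,P_2$ in the proportions in which they occur in $A$. Since $\theta_i=b+O(|\gamma|)$ and $\theta^0_i=\beta+O(|\gamma|)$, relation (\ref{g1}) gives
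\[
\sum_{i\in A}g_i(\theta_i)=-|A|\{K_P(b,\beta)+o(1)\}h+\Op(\sqrt N).
\]
Moreover, $|K_P(b,\beta)h|\ge c|h|$ for large $n$. For $b$ near $\beta$, this follows from the nonsingularity of $V_P(\beta)$. For other $b$, it follows from (\ref{ident}), because $h=b-\beta+o(1)$. By Lemma \ref{el}, the criterion in (\ref{Z}) can be $\Op(1)$ only if $h=\Op(N^{-1/2})$.

Consider such $h$. Each arc lies in a nonrandom arc of size $O(|A_a|)$: the whole circle for the longer one, and the points within $2Mw$ of $k'$ for the shorter. Each arc is also a union of boundedly many intervals on which the phase and $v_i$ are constant. Since $\sum_{A_a}|v_i|=\Op(|A_a|^{1/2})$, relation (\ref{g2}) yields
\[
\sum_{i\in A_a}g_i(\theta_i)=y_a(h)+\op(|A_a|^{1/2}),\qquad y_a(h)=\Op(|A_a|^{1/2}).
\]
Also $|g_i(\theta_i)-\xi_i|\le\op(1)(1+|\varepsilon_i|)$. The law of large numbers, applied to partial sums in the nonrandom arcs, gives $\sum_{A_a}g_i(\theta_i)g_i(\theta_i)^\top=\Omega_a+\op(|A_a|)$ uniformly.

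By Lemma \ref{el}, the criterion differs by $\op(1)$ from the quadratic form in (\ref{wZ}). That form is $\Op(1)$ at $h=0$, and its term for the longer arc forces its minimizer to be $\Op(N^{-1/2})$. This proves (\ref{wZ}).
\end{proof}

\begin{lem}\label{guard}
For each $M$, with probability tending to one, every $\gamma_0$ with $|\gamma_0-\gamma|\le M/\sqrt m$ is retained. If $\Delta^2/\kappa_n\to\infty$, then $m|\gamma_0-\gamma|^2=\Op(\kappa_n)$ uniformly over retained $\gamma_0$.
\end{lem}
\begin{proof}
Work in the whole sample. By (\ref{R}) and Lemma \ref{max}(c), uniformly over all admissible paths and all jumps,
\[
R(\theta)\ge c\sum_i|\theta_i-\theta_i^0|^2-\Op(\log\log n).
\]
If $|\gamma_0-\gamma|\le M/\sqrt m$, then $\theta^1$ is admissible for large $n$, and $R(\theta^1)=\Op(1)$ uniformly by (\ref{R}). This proves the first claim.

Since $R(\theta^0)=0$, every retained $\gamma_0$ has a path with $R(\theta)\le\kappa_n$, and hence with $\sum|\theta_i-\theta_i^0|^2=\Op(\kappa_n)$. If $|t-k|\ge m/2$, this path is constant on an interval containing at least $m/2$ points of each phase. The sum is then at least $\Delta^2/4$, which is excluded with probability tending to one. If $|t-k|<m/2$, at least $m/2$ points of each phase are on the correct side of $t$. The sum is then at least $m|\gamma_0-\gamma|^2/4$.
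\end{proof}

\subsection{Proposition and Theorem proofs}
\begin{proof}[\bf Proof of Theorem \ref{wilks}]
Since the limit law is continuous, it suffices to prove convergence in distribution along every sequence with $m\to\infty$. By Lemma \ref{guard}, we may replace $T_n(\gamma)$ by $\Z(\gamma;t^*,\hat l)$. Passing to a subsequence, either $\Delta\to\infty$ or $\Delta=O(1)$. Lemma \ref{strong} settles the first case. In the second, $\gamma\to0$, $\nu\to\infty$ and $m=O(\nu)$.

\emph{Reduction to a fixed length.} By Lemma \ref{loc} and $m=O(\nu)$, $\tilde t$ is within $\Op(\nu)$ of an end of the pilot sample. By (P2), $\tilde k\wedge(n-\tilde k)=\Op(\nu)$. Hence
\[
\nu/8\le\hat l\wedge(N-\hat l)=\Op(\nu).
\]
The variable $\hat l$ is independent of the main sample and of $U$. So it is enough to show that $\Z(\gamma;t^*,l)$ tends to $\chi^2_d$ for each nonrandom sequence $l$ with $\nu/8\le l\wedge(N-l)=O(\nu)$.

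\emph{Reduction to a shift in a mean.} Write $V=V_1=V_2$ and $\sigma=\sigma_1=\sigma_2$. Put
\[
\zeta_i=\sigma^{-1}V^{-1/2}\xi_i,\qquad\gamma'=\sigma^{-1}V^{1/2}\gamma .
\]
Let $r^t$ be the residuals of Lemma \ref{rot}, formed with noise $\zeta$, jump $\gamma'$ and change-point $k'$. Thus $r^t$ is the centred version of $\zeta\mp\gamma'\one_F$. The proof of Lemma \ref{loc} shows that $\hat\sigma^2\to\sigma^2$ in probability.

Apply Lemma \ref{weak} with $w=\nu$ and carry out the two minimizations. Uniformly over $u(t)\le M\nu$,
\begin{equation}\label{red}
\frac{S_t-S_{k'}}{\hat\sigma^2}=|r^t|^2-|r^{k'}|^2+\op(1),\qquad
\Z(\gamma;t,l)=\frac N{l(N-l)}\Big|\sum_{i\in A_1}r^t_i\Big|^2+\op(1).
\end{equation}
Explicitly,
\begin{align}
|r^t|^2-|r^{k'}|^2&=u(1-u/N)|\gamma'|^2\mp2\gamma'^\top\sum_{i\in F}(\zeta_i-\bar\zeta),\label{e1}\\
\sum_{i\in A_a}r^t_i&=\sum_{i\in A_a}(\zeta_i-\bar\zeta)\mp\gamma'\big(|A_a\cap F|-|A_a|u/N\big).\label{e2}
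\end{align}
The two sums in (\ref{e2}) are opposite, so we may use the shorter arc in (\ref{red}).

\emph{Gaussian coupling.} Fix a large $M$, and let $B$ be the arc of points within $2M\nu$ of $k'$. It contains $F$ and the shorter arc. The $\zeta_i$ are i.i.d., with a fixed law, mean zero and identity covariance. Apply Donsker's theorem and the Skorokhod representation separately on $B$ and on its complement. On an enlarged probability space, this gives i.i.d.\ $\mathcal N(0,I_d)$ vectors $\zeta_i^\circ$ such that
\[
\max_{J\subset B,\ J\text{ an arc}}\Big|\sum_{i\in J}(\zeta_i-\zeta_i^\circ)\Big|=\op(\sqrt\nu),\qquad\bar\zeta-\bar\zeta^\circ=\op(N^{-1/2}).
\]
Recall that $|\gamma'|=O(\nu^{-1/2})$ and $\nu=O(N)$. By (\ref{e1}) and (\ref{e2}), both relations in (\ref{red}) remain true when $r^t$ is formed from $\zeta^\circ$.

Let $\pi^\circ$ be the law of the draw in Lemma \ref{rot} for this Gaussian sample. Conditioned on $\{u\le M\nu\}$, the laws $\pi$ and $\pi^\circ$ differ by $\op(1)$ in total variation.

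Lemma \ref{max}(b) holds for Gaussian partial sums, with the same proof. It follows that the Gaussian version of (\ref{e1}) lies between $cu|\gamma|^2-\Op(1)$ and $Cu|\gamma|^2+\Op(1)$, for all $t$. As in Lemma \ref{loc}, both $\pi$ and $\pi^\circ$ then give mass at most $\Op(1)e^{-cM}$ to $\{u>M\nu\}$, with an $\Op(1)$ term whose law does not depend on $M$.

By Lemma \ref{rot}, the Gaussian quadratic form evaluated at a draw from $\pi^\circ$ is exactly $\chi_d^2$. Hence, for bounded Lipschitz $\phi$,
\[
\limsup_n\big|\E\,\phi(\Z(\gamma;t^*,l))-\E\,\phi(\chi^2_d)\big|
\]
is bounded by a quantity that tends to zero as $M\to\infty$. This completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{oracle}]
Lemma \ref{strong} allows random $\gamma_0$, so its conclusions are uniform in $\gamma_0$.

For (i), apply it with $\eta_n=M/\Delta$. The function $Q$ is uniformly $\Op(1)$ on the ball, so the truncation can be removed. By Lemma \ref{guard}, the whole ball is retained with probability tending to one.

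For (ii), take $\eta_n=(\kappa_n/\Delta^2)^{1/4}$. By Lemma \ref{guard}, all retained values satisfy (\ref{near}) with probability tending to one, and Lemma \ref{strong} applies to them. The set $\{Q\le M\}$ lies within $\Op(m^{-1/2})$ of $\gamma$, so it is retained with probability tending to one. At every value not retained we then have $T_n\wedge M=M=Q\wedge M$. The first claim of Lemma \ref{strong} finishes the proof.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{nec}]
Given the design, the log-likelihood ratio of the two models is Gaussian, with variance at most $Ck|\gamma|^2=O(1)$. The models are therefore contiguous. A statistic with both properties would force $\Z_{nk}(\gamma)-\Z_{nk_1}(\gamma)=\op(1)$ when the change is at $k$.

Apply Lemma \ref{weak} to the whole sample with $w=k$, taking $(t,l)=(k,k)$ and $(k_1,k_1)$. As in (\ref{red}) and (\ref{e2}), the difference equals
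\[
|B_k|^2-|B_{k_1}+a_n|^2+\op(1),\qquad B_j=\Big(\frac n{j(n-j)}\Big)^{1/2}\sum_{i\le j}(\zeta_i-\bar\zeta),
\]
where $a_n$ is nonrandom and bounded. The cross-covariance of $B_k$ and $B_{k_1}$ is $\varrho_nI_d$, with
\[
\varrho_n^2=\frac{k_1(n-k)}{k(n-k_1)}\le\frac12 .
\]
Along a subsequence, $a_n$ converges and $(B_k,B_{k_1})$ tends to a nonsingular Gaussian vector. The difference then has a continuous limit law, which is a contradiction.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{miss}]
Passing to a subsequence, $\nu$ is bounded or tends to infinity. Suppose first that $\nu\to\infty$. Define $\mu_t$ as $D_t$, with each $\Phi_i$ replaced by its expectation. Then $\mu_t=0$ for $|t-k'|\ge s$.

Since $\|\Phi_i\|=1$, the norm of the centred moving average has mean at most $\sqrt{2/s}$. By the bounded differences inequality, it exceeds its mean by $x$ with probability at most $e^{-sx^2/4}$. A union bound shows that, with probability tending to one,
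\begin{equation}\label{mosum}
\max_{t:\,u(t)\le2\nu^2}|D_t-\mu_t|\le2\nu^{-1/6}<U'\nu^{-1/8}.
\end{equation}
If $u(t^*)\le\nu^2$, it follows that either the threshold is not exceeded and $t^{**}=t^*$, or it is exceeded and $|t^{**}-k'|<s$. If $u(t^*)>\nu^2$, then $u(t^{**})\le2u(t^*)$ by construction. Thus
\[
u(t^{**})\le2u(t^*)+\Op(\nu),
\]
and this bound is trivial when $\nu$ is bounded. When $\Delta\to\infty$, Lemma \ref{strong} therefore applies to $t^{**}$. With Lemma \ref{guard}, this gives the conclusions of Theorem \ref{oracle} as before, and it gives the $\chi^2_d$ limit in this case.

It remains to treat $\gamma_0=\gamma$ with $\Delta=O(1)$. Then $\nu\to\infty$ and $b_1=b_2$. As in the proof of Theorem \ref{wilks}, we may replace $\hat l$ by a nonrandom $l$ with $\nu/8\le l\wedge(N-l)=O(\nu)$.

Since $u(t^*)=\Op(\nu)$, the search includes every $t$ with $\mu_t>0$, with probability tending to one. By (\ref{mosum}), the event that the threshold is exceeded differs with probability $o(1)$ from
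\[
\mathcal E=\{U'<\nu^{1/8}\max_t\mu_t\}.
\]
This event is independent of the data and of $U$.

Moving $t$ from $k'$ by at most $s=o(\nu)$ changes $\Omega_a$ by $o(\nu)$. For $h=\Op(N^{-1/2})$, it changes $y_a(h)$ by $\op(\sqrt\nu)$. By Lemma \ref{weak}, therefore,
\begin{equation}\label{mix}
\Z(\gamma;t^{**},l)=\one_{\mathcal E}\,\Z(\gamma;k',l)+\one_{\mathcal E^c}\,\Z(\gamma;t^*,l)+\op(1).
\end{equation}

At $t=k'$, the set $F$ is empty and the arcs are nonrandom. The minimum in (\ref{wZ}) is then the squared distance from the vector $(\Omega_a^{-1/2}\sum_{A_a}\xi_i)_{a=1,2}$ to a nonrandom $d$-dimensional subspace of $\R^{2d}$. This vector tends to $\mathcal N(0,I_{2d})$, so $\Z(\gamma;k',l)$ tends to $\chi^2_d$.

For the other term of (\ref{mix}), pass to a subsequence on which one of three cases holds.
\begin{itemize}
\item \emph{The law of $(X,\delta,\delta\varepsilon)$ is the same in both phases.} Then $V_1=V_2$, $\sigma_1=\sigma_2$ and the $\xi_i$ are i.i.d. The proof of Theorem \ref{wilks} uses nothing more, so $\Z(\gamma;t^*,l)$ tends to $\chi^2_d$.

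\item \emph{The laws differ and $m'\ge s$.} The laws of $(X,\delta,\delta f(X,b_1)+\delta\varepsilon)$ under $P_1$ and $P_2$ also differ. The number $\mu_{k'}$ converges to the $L^2$ distance between their characteristic functions, which is positive. So $\PP(\mathcal E)=1$ for large $n$.

\item \emph{The laws differ and $m'<s$.} On the shorter phase, replace $V_{(i)}$ and $\sigma_{(i)}$ by their values on the longer phase, and replace the $\xi_i$ by independent copies from that phase. Since $s=o(\nu)$ and the relevant $v_i$ are $\Op(\nu^{-1/2})$, the right sides of (\ref{wS}) and (\ref{wZ}) change uniformly by $\op(1)$. Also, $\hat\sigma^2$ converges to the variance of the longer phase. Thus (\ref{red}) holds with i.i.d.\ $\zeta_i$, and the Gaussian coupling again shows that $\Z(\gamma;t^*,l)$ tends to $\chi^2_d$.
\end{itemize}
The event $\mathcal E$ is independent of both statistics on the right of (\ref{mix}). Hence the left side tends to $\chi^2_d$ in every case, and Lemma \ref{guard} gives the same limit for $T_{n,C}(\gamma)$.
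\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Andrews, I., Kitagawa, T., McCloskey, A., 2021. Inference after estimation of breaks. \textit{Journal of Econometrics}, 224, 39--59.

Bai, J., 1997. Estimation of a change point in multiple regression models. \textit{Review of Economics and Statistics}, 79, 551--563.

Boldea, O., Hall, A.R., 2013. Estimation and inference in unstable nonlinear least squares models. \textit{Journal of Econometrics}, 172, 158--167.

Ciuperca, G., Salloum, Z., 2013. Empirical likelihood test in a posteriori change-point nonlinear model. arXiv:1312.3757.

Ciuperca, G., Salloum, Z., 2015. Empirical likelihood test for high-dimensional two-sample model. arXiv:1504.05690.

Elliott, G., M\"uller, U.K., 2014. Pre and post break parameter inference. \textit{Journal of Econometrics}, 180, 141--157.

Elliott, G., M\"uller, U.K., Watson, M.W., 2015. Nearly optimal tests when a nuisance parameter is present under the null hypothesis. \textit{Econometrica}, 83, 771--811.

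Frick, K., Munk, A., Sieling, H., 2014. Multiscale change point inference. \textit{Journal of the Royal Statistical Society B}, 76, 495--580.

Hora, R.B., Buehler, R.J., 1966. Fiducial theory and invariant estimation. \textit{Annals of Mathematical Statistics}, 37, 643--656.

Hu\v{s}kov\'a, M., Meintanis, S.G., 2006. Change point analysis based on empirical characteristic functions. \textit{Metrika}, 63, 145--168.

Jewell, S., Fearnhead, P., Witten, D., 2022. Testing for a change in mean after changepoint detection. \textit{Journal of the Royal Statistical Society B}, 84, 1082--1104.

Johnson, V.E., 2007. Bayesian model assessment using pivotal quantities. \textit{Bayesian Analysis}, 2, 719--733.

Ledoux, M., Talagrand, M., 1991. \textit{Probability in Banach Spaces}. Springer, Berlin.

Owen, A.B., 1990. Empirical likelihood ratio confidence regions. \textit{Annals of Statistics}, 18, 90--120.

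Salloum, Z., 2014. Empirical likelihood confidence regions for the parameters of a two phases nonlinear model with and without missing response data. arXiv:1406.3960.

van der Vaart, A.W., Wellner, J.A., 1996. \textit{Weak Convergence and Empirical Processes}. Springer, New York.

Verzelen, N., Fromont, M., Lerasle, M., Reynaud-Bouret, P., 2023. Optimal change-point detection and localization. \textit{Annals of Statistics}, 51, 1586--1610.

Wu, W.B., 2026. Gaussian quadratic calibration for Euclidean MOSUM under strong cross-sectional dependence. arXiv:2612.02796.

Yu, W., Niu, C., Xu, W., 2014. An empirical likelihood inference for the coefficient difference of a two-sample linear model with missing response data. \textit{Metrika}, 77, 675--693.

Zi, X., Zou, C., Liu, Y., 2012. Two-sample empirical likelihood method for difference between coefficients in linear regression model. \textit{Statistical Papers}, 53, 83--93.
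\endgroup
\end{document}
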